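\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,xspace,hyperref}
\setlist[itemize]{noitemsep, topsep=2pt, label=$\blacktriangleright$, leftmargin=*}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1.}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\HC}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fh}{\texttt{FlyHash}\xspace}
\newcommand{\fbfc}{\texttt{FBFC}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\title{Reliable Nearest-Neighbor Classification by a Fixed Encoding\\
and a Linear Readout Needs Width $n^{(1/\eps)^{1-o(1)}}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
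The Fly Bloom Filter classifier (\fbfc) imitates the nearest-neighbor
rule by applying a wide, data-independent encoding and thresholding one
linear function of the code. We ask how wide \emph{any} such encoding
must be. Consider $n$ training points in $\HC^d$, and test points whose
distances to the two classes differ by at least $\eps d$. Here $\eps$ is
small, $n$ is large in terms of $\eps$, and $d\ge\eps^{-3}\log n$. The
\fbfc labels each such point correctly with probability $1-\delta$ at
width $n^{O(1/\eps)}\log(1/\delta)$. We prove that every guarantee of the
form $M\log(1/\delta)$ requires $M\ge n^{(1/\eps)^{1-o(1)}}$, whatever
real features, real weights and training algorithm are used. The same
lower bound holds for classifiers that are correct on all such test points
at once. The exponent of the \fbfc is therefore optimal up to a factor
$(1/\eps)^{o(1)}$. If a radius separating near from far points is known
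in advance, the optimal exponent drops to $1/\sqrt{\eps}$, up to a
logarithmic factor. The lower bounds do not cover a constant failure
probability per test point.
\end{abstract}

\section{Introduction: How wide must the expansion be?}\label{sec:intro}

The olfactory circuit of the fruit fly expands its input into a much
larger layer through random connections, and learns at the synapses that
leave this layer. The expansion has been modeled as a hash function,
\fh~\cite{dsn17}, and the synapses as a Bloom filter~\cite{dssn18}. Sinha
and Ram~\cite{sr20} keep one filter per class and obtain a single-pass
classifier, the \fbfc. They prove that it agrees with the nearest-neighbor
rule when the nearest neighbor is very close to the test point and the
other class is essentially uncorrelated with it. In their experiments they
tune the width up to $2048$ times the input dimension.

This raises a basic question. Is the large width a defect of \fh, or of
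its simple training rule, that a better design would remove? Or is it the
price of encoding neighborhoods before the data are seen? Counting
parameters does not decide the matter. A nearest-neighbor classifier has
only about $nd$ parameters, however close the competing classes are.

We answer the question in terms of the gap $\eps d$ between the Hamming
distances from a test point to the two classes. In the following summary
$\eps$ is small, $\log n\ge\log^4(1/\eps)$, $d\ge\eps^{-3}\log n$, and
$o(1)$ refers to $\eps\to0$. We prove
\begin{itemize}
\item A lower bound of $n^{(1/\eps)^{1-o(1)}}$ on the width of
  \emph{every} data-independent encoding with a linear readout
  (Theorem~\ref{th:main}). It applies if the width grows at most
  logarithmically in the inverse failure probability, or if the classifier
  must be correct on all test points with gap $\eps d$ at once. The \fbfc
  attains the exponent $O(1/\eps)$ with binary features, binary synapses
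  and one pass (Proposition~\ref{prop:upper}).
\item The same exponent, from above and below, for general data in the
  Euclidean unit ball, with the gap measured in squared distance
  (Corollary~\ref{cor:euclid}).
\item The exponent $1/\sqrt\eps$, tight up to a factor $O(\log(1/\eps))$
  under the same reliability requirements, when a separating radius is
  known (Theorem~\ref{th:radius}). Classification is thus quadratically
  harder, in the exponent, than novelty detection at a fixed radius.
\item That the single linear readout is the bottleneck. With $O(1/\eps)$
  output units and a priority rule among them, the exponent
  $O(1/\sqrt\eps)$ suffices without knowledge of the radius
  (Corollary~\ref{cor:layer}).
\end{itemize}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model}
defines the model and analyzes the \fbfc. Section~\ref{sec:theory} gives
the lower bounds, and Section~\ref{sec:conc} lists what remains open.

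\section{Related work}\label{sec:related}

Ram and Sinha~\cite{rs22} extend the agreement theorem of~\cite{sr20} to
$k$ neighbors, for test points from a permutation invariant distribution.
Expand-and-sparsify codes with dense rows have been analyzed for function
approximation~\cite{dt20}, classification~\cite{s24} and density
estimation~\cite{st26}. These works study particular encodings, whereas
our lower bounds range over all encodings.

The least width at which a concept class becomes linearly separable is its
dimension complexity, or sign-rank~\cite{bes02,forster02}. Razborov and
Sherstov~\cite{rs10} proved exponential lower bounds for DNF formulas, and
Chattopadhyay and Mande~\cite{cm18} for decision lists of equalities.
DiCicco, Podolskii and Reichman~\cite{dpr25} relate nearest-neighbor
classifiers to such circuit classes. In the usual geometric
representations of these functions the gap shrinks as the instance grows.
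We keep the gap fixed while $n\to\infty$, so we need a sign-rank bound for
a partial matrix. For the gap Hamming matrix such bounds have been
obtained topologically~\cite{hhm23}. Dimension and margin have also been
studied for retrieval with a given relevance matrix~\cite{bbkp26}.

For near-neighbor data structures with a constant number of probes,
Andoni, Indyk and P\u{a}tra\c{s}cu~\cite{aip06} prove that space
$n^{\Omega(1/\eps^2)}$ is needed. A linear readout may read all of its
weights, so that bound does not apply here. At a known radius, Chebyshev
polynomials give a square-root saving~\cite{ks08,valiant15,acw16}, and the
upper bound in Theorem~\ref{th:radius} adapts this known device. A similar
square-root trade-off appears in reductions from inner product to
approximate closest pair~\cite{ar24}. Theorem~\ref{th:radius} shows that
hard instances with a common radius cannot yield our main bound.

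Our proof borrows several ideas. Forcing a polynomial to grow along a
sequence of sign changes is Beigel's argument for
ODD-MAX-BIT~\cite{beigel94}. Combining a dual polynomial with Forster's
theorem is due to Razborov and Sherstov~\cite{rs10}, and our random
embedding plays the role of a pattern matrix~\cite{sherstov11}. Codes are
used to keep a constant gap, as they are in~\cite{rubinstein18}. The main
new ingredient is a growth argument in which the current record always has
a short description, so that few prototypes are needed. Its bookkeeping
resembles the logarithmic method of Bentley and Saxe~\cite{bs80}.

\section{Neighborhood encodings and the \fbfc}\label{sec:model}

A training set $S$ is a nonempty multiset of at most $n$ pairs
$(x,y)\in\HC^d\times\{\pm1\}$, where $n\ge2$. Let $\Delta_y(q)$ be the
Hamming distance from $q$ to the nearest training point with label $y$, or
$\infty$ if there is none. For $\eps\in(0,1]$, a test point $q$ is
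\emph{$\eps$-separated with label $y$} if
\[
  \Delta_{-y}(q)\ \ge\ \Delta_y(q)+\eps d .
\]
Logarithms are natural, and failure probabilities satisfy
$0<\delta\le1/2$.

\paragraph{Encoding schemes}
A \emph{scheme of width $m$} draws a random seed. The seed alone
determines an encoding $\phi\colon\HC^d\to\R^m$. The seed and $S$
determine a readout $w\in\R^m$. The scheme is \emph{correct} on a
separated point $q$ with label $y$ if $y\,w^\top\phi(q)>0$. It may depend
on $n,d,\eps$ and $\delta$. We place no limit on its precision, running
time or number of passes. A bias term costs one extra coordinate, and
breaking ties at random changes the failure probability by at most a
factor of two. A scheme is
\begin{itemize}
\item \emph{$\delta$-accurate} if, for every $S$ and every
  $\eps$-separated $q$, it is correct with probability at least
  $1-\delta$;
\item \emph{robust} if, for every $S$, with probability at least $1/2$ it
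  is correct on all $\eps$-separated points.
\end{itemize}
The first notion is the one used in~\cite{sr20}. The second allows an
adversary to choose the test point after seeing the trained classifier.

\paragraph{The \fbfc as a scheme}
Recode $x$ as $\tilde x=(x,\mathbf 1-x,\mathbf 1)\in\HC^{3d}$. This vector
has exactly $2d$ ones, as in the binary setting of~\cite{sr20}. We use the
threshold form of \fh analyzed there. Each of $m$ units independently
picks a uniformly random set of $s$ inputs, and fires if all of them equal
one. Let $\phi(x)\in\HC^m$ be the firing pattern. The filter $w_y\in\HC^m$
has a zero exactly at the units fired by some example of class $y$. The
predicted class minimizes $w_y^\top\phi(q)$, so the readout is
$w=w_{-1}-w_{+1}$. The calculation of~\cite{sr20}, run with a larger $s$,
gives the following bound.

\begin{prop}\label{prop:upper}
Let $s=\lceil(2/\eps)\log(4n)\rceil$ and $d\ge4s$. If
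$m\ge32\,(4n)^{3/\eps}\log(1/\delta)$, then the \fbfc is
$\delta$-accurate. With $\delta=2^{-d-1}$ it is robust.
\end{prop}

\section{Theoretical analysis}\label{sec:theory}

We first show that any finite-dimensional ``gadget'' with two abstract
properties gives a lower bound on width. We then construct two gadgets.
Complete proofs are in the Supplement.

\subsection{Preliminaries}

Let $\Ball=\{z\in\mathbb C^J:\|z\|_2\le1\}$. For a polynomial $F$ in $J$
variables put $\|F\|=\max_{\Ball}|F|$. A polynomial is \emph{real} if its
coefficients are real.

A \emph{gadget with parameters $(n_0,g,K,\Lambda)$}, where $n_0\ge2$,
$0<g\le1$, $K\ge1$ and $\Lambda>0$, has two parts. The first is a compact
set $Z\subset\{z\in\R^J:\|z\|_1\le1\}$ containing $0$, with a continuous
labeling $y\colon Z\to\{\pm1\}$ such that $y(0)=+1$. The second is a family
of at most $n_0$ affine forms $\ell(z)=\alpha^\top z+\alpha_0$ with
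$\|\alpha\|_1\le1$ and $|\alpha_0|\le1$, each carrying a label $\pm1$. We
require:
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item At every $z\in Z$, the maximum of $\ell(z)$ is attained by a form
  with label $y(z)$. Every form with the other label is at least $g$ below
  the maximum.
\item Every real polynomial $F$ with $\|F\|\le e^{\Lambda}$ and $yF\ge-1$
  on $Z$ satisfies $F(0)\le K$.
\end{enumerate}
The forms will become training points, and (G1) will make $y$ their
nearest-neighbor rule. Property (G2) says that a polynomial with the
correct signs is exponentially larger somewhere than at the origin. A
gadget is \emph{flat} if $\max_\ell\ell(z)=0$ for all $z\in Z$.

\subsection{Connection to width}

A gadget has a fixed size. The next lemma takes its $t$-th power while
losing only a constant factor in the gap.

\begin{lemma}\label{lem:power}
For every gadget and every $t\ge1$ there are a set $Z_t\subset Z^t$
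containing $0$, a labeling $Y\colon Z_t\to\{\pm1\}$ with $Y(0)=+1$, and at
most $n_0^t$ labeled tuples $(\ell_1,\dots,\ell_t)$ of forms, with the
following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $z=(z^1,\dots,z^t)\in Z_t$, call $\frac1t\sum_j\ell_j(z^j)$ the
  value of a tuple. Some tuple with label $Y(z)$ has value
  $\frac1t\sum_j\max_\ell\ell(z^j)$. Every tuple with the other label has
  value smaller by at least $g/10$.
\item If a real polynomial $F$ satisfies $|F|\le1$ on $\Ball^t$ and
  $YF\ge-\beta$ on $Z_t$, where $\beta\ge0$, then
  $F(0)\le(K+1)^t\,(e^{-\Lambda t/10}+\beta)$.
\end{enumerate}
\end{lemma}

We also consider a weaker task. A \emph{scheme for radius $r$} has to be
correct only on the points $q$ that satisfy
\begin{equation}\label{eq:radius}
  \Delta_y(q)\le r\quad\text{and}\quad\Delta_{-y}(q)\ge r+\eps d
\end{equation}
for some label $y$. Finally, a map $\phi$ from $\HC^d$ to the unit ball of
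a real Hilbert space has \emph{margin $\gamma$} if, for every $S$, some
unit vector $w$ satisfies $y\langle w,\phi(q)\rangle\ge\gamma$ for all
$\eps$-separated $q$ with label $y$.

\begin{theorem}\label{th:general}
Suppose that a gadget with parameters $(n_0,g,K,\Lambda)$ exists. Let
$t\ge1$, $n\ge n_0^t$, $d\ge4t$ and $\eps\le g/240$, and put
\[
  B=(K+1)^t\left(e^{-\Lambda t/10}+4n\,e^{-2\eps^2d}\right).
\]
Then (i) every $\delta$-accurate scheme has $1/m\le B+2(K+1)^t\delta$;
(ii) every robust scheme has $1/m\le2B$; and (iii) no map has margin
larger than $B$. If the gadget is flat, there is an $r\in[0,d]$ such that
(i) and (ii) also hold for schemes for radius $r$.
\end{theorem}

\noindent{\em Proof (sketch).} We embed the tuples of
Lemma~\ref{lem:power} in the cube along hidden random directions. We then
draw a test point whose correlations with these directions are $z$. Once
features and weights are normalized, the expected score is a polynomial
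$F(z)$ bounded by one on $\Ball^t$, for every encoding. At $z=0$ the test
point is independent of the training set, and Forster's theorem makes
$F(0)$ at least about $1/m$. Lemma~\ref{lem:power}(b) bounds $F(0)$ from
above.

\subsection{Special case I: The nearest-neighbor rule}\label{sec:caseI}

The first gadget sets coordinates one at a time, and the label flips at
each step. We will show that a polynomial cannot change sign within
distance $2\eta$ along a fresh coordinate unless it grows somewhere along
that line. To obtain a growth rate near $1/\eta$ we must allow both
directions on the line. A form then has to guess the sign of each
coordinate it uses, so a form using all past coordinates would have
exponentially many versions. We therefore let a fresh coordinate
\emph{replace} several old ones, provided that it exceeds their total
size. A concave potential pays for these replacements.

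\paragraph{Construction}
Fix $\theta\in(0,1)$. Put $C_\theta=1+1/\cos(\pi\theta/2)$, and fix an
integer $b\ge2$ with $b>C_\theta(2b)^\theta$. For an integer $k\ge4$ let
\[
  \eta=2^{-k},\qquad T=2^k,\qquad R=bk,\qquad
  \psi(u)=\frac{(u/\eta)^\theta}{20\,C_\theta}\quad(u\ge0).
\]
The coordinates are indexed by the pairs $(i,A)$ with $1\le i\le T$,
$A\subset\{1,\dots,i-1\}$ and $|A|<R$.

A \emph{history} is a sequence $(A_1,u_1),\dots,(A_\tau,u_\tau)$ with
$0\le\tau\le T$ and $u_i\in\R$. Its \emph{live sets} and \emph{records} are
\[
  I_0=\emptyset,\qquad I_i=A_i\cup\{i\},\qquad
  v_i=\sum_{j\in I_i}(|u_j|-\eta).
\]
The history is \emph{legal} if $\sum_i|u_i|\le1$ and, for $1\le i\le\tau$,
\[
  A_i\subset I_{i-1},\qquad|A_i|<R,\qquad|u_i|\ge2\eta,\qquad
  v_i\ge v_{i-1}+\eta .
\]
A legal history defines the point $z=\sum_iu_i\,e_{(i,A_i)}$ with label
$(-1)^\tau$. Let $Z$ be the set of these points.

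A \emph{chain} is a sequence of coordinates $(i_1,B_1),\dots,(i_p,B_p)$
with $0\le p\le R$ and $\{i_1,\dots,i_{a-1}\}\subset B_a$ for every $a$.
In particular $i_1<\dots<i_p$. Its \emph{end time} is $i_p$, or $0$ if
$p=0$. For each chain and each choice of signs $\sigma_a=\pm1$ we take the
form
\[
  \ell(z)=\frac1R\sum_{a=1}^p\left(\sigma_a\,z_{(i_a,B_a)}-\eta\right).
\]
Its label is $+1$ if the end time is even and $-1$ if it is odd.

\begin{lemma}\label{lem:gadget}
This is a gadget with $n_0=T^{2R^2}$, $g=\eta/R$, $K=3$ and
$\Lambda=\psi(1/(2k))$.
\end{lemma}

Thus $\Lambda$ is $g^{-\theta}$ up to logarithmic factors, while
$\log n_0$ is only $O(\log^3(1/g))$. Taking $\theta$ close to one gives
the main result.

\begin{theorem}\label{th:main}
For every $\kappa\in(0,1)$ there is an $\eps_0>0$ such that the following
holds. Let $\eps\le\eps_0$, $\log n\ge\log^4(1/\eps)$ and
$d\ge\eps^{-3}\log n$, and put $E=(1/\eps)^{1-\kappa}$. Then
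\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep]
\item every $\delta$-accurate scheme has width
  $m\ge\min\{n^{E},\,n^{-\kappa}/\delta\}$;
\item every robust scheme has width $m\ge n^{E}$;
\item no map into a Hilbert space has margin larger than $n^{-E}$.
\end{enumerate}
\end{theorem}

Suppose that width $M\log(1/\delta)$ suffices for every $\delta$, as it
does in Proposition~\ref{prop:upper}. Taking $\delta=n^{-E-\kappa}$ in (i)
gives $M\ge n^E/((E+\kappa)\log n)$. The theorem covers the non-binary
classifier $\fbfc^*$ of~\cite{sr20}, random features, and the last layer
of any network whose other layers do not depend on the data. Part (iii)
covers kernels of infinite dimension. Since $\Delta_y(q)\le d$, an
$\eps$-separated point has $\Delta_{-y}(q)\ge(1+\eps)\Delta_y(q)$. Hence
the lower bounds also apply to $(1+\eps)$-approximate nearest-neighbor
classification.

\paragraph{General data in $\R^d$}
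For points in the Euclidean unit ball, call $q$ $\eps$-separated if its
squared distances to the two classes differ by at least $\eps$.

\begin{cor}\label{cor:euclid}
In the unit ball of $\R^d$ there are $\delta$-accurate schemes of width
$n^{O(1/\eps)}\log(1/\delta)$, and the lower bounds of
Theorem~\ref{th:main} hold under the hypotheses of that theorem.
\end{cor}

\subsection{Special case II: A known radius}

The binary-data theorem of~\cite{sr20} fixes the near and far distances in
advance, as in~\eqref{eq:radius}. This easier task has a smaller exponent.

\begin{theorem}\label{th:radius}
(i) For every $r\in[0,d]$ there is a $\delta$-accurate scheme for radius
$r$ of width $n^{O(1/\sqrt\eps)}\log(1/\delta)$. Its features are binary,
and it is trained in one pass.

(ii) There is an absolute constant $c>0$ such that the following holds.
Let $\eps\le c$, $n\ge1/\eps$ and $d\ge\eps^{-3}\log n$, and put
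$E'=c/(\sqrt\eps\log(1/\eps))$. For some $r\in[0,d]$, every
$\delta$-accurate scheme for radius $r$ has
$m\ge\min\{n^{E'},1/(4n\delta)\}$, and every robust scheme for radius $r$
has $m\ge n^{E'}$.
\end{theorem}

The encoding in part (i) does not depend on $r$. It can therefore be read
out at several radii at once.

\begin{cor}\label{cor:layer}
There is a single-pass classifier that is correct on each $\eps$-separated
point with probability at least $1-\delta$ and has the following form. It
uses a data-independent encoding of width
$n^{O(1/\sqrt\eps)}\log(1/\delta)$ and an ordered list of $O(1/\eps)$
linear threshold units, and it returns the class of the first unit that
fires.
\end{cor}

By Theorem~\ref{th:main}, for small $\eps$ no single linear threshold unit
achieves this guarantee, even with a different encoding.

\section{Conclusions and future work}\label{sec:conc}

Among reliable classifiers with a fixed encoding and one linear readout,
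the \fbfc has the optimal width exponent up to a factor $(1/\eps)^{o(1)}$.
Real-valued features, unbounded weights and iterative training cannot
improve it by more in the worst case. A known radius, or a small second
layer, improves it quadratically.

Two questions remain. The first is whether the factor $(1/\eps)^{o(1)}$
can be removed. The second concerns a constant failure probability per test
point, where our bounds give nothing. Probabilistic polynomials can
outperform deterministic ones in that regime~\cite{acw16}, and strong lower
bounds for it are related to open problems on matrix
rigidity~\cite{aw17}.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{theorem}{0}

\section{Supplementary material from Section 3}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
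Let $q$ be $\eps$-separated with label $y$. If $x$ is at distance $\Delta$
from $q$, then $\tilde x$ and $\tilde q$ share $a=2d-\Delta\in[d,2d]$ ones.
A unit fires on both with probability $p(a)=\binom as/\binom{3d}s$. Let $a$
correspond to the nearest neighbor, and write $p=p(a)$. Since $s\le d/4$,
\[
  p\ge\left(\frac{d-s}{3d}\right)^s\ge4^{-s}\ge\tfrac14(4n)^{-3/\eps}.
\]
A point of class $-y$ has overlap $a'\le a-\eps d\le(1-\eps/2)a$. Hence
$p(a')\le(a'/a)^sp\le p/(4n)$.

The score $y\,w^\top\phi(q)$ is a sum of $m$ independent copies of a
variable $D\in\{-1,0,1\}$. The event $D=-1$ requires the unit to fire on
$q$ and on a point of class $-y$, so it has probability at most $p/4$. The
event $D=1$ occurs if the unit fires on $q$ and its nearest neighbor, and
on no point of class $-y$. It therefore has probability at least $3p/4$.
Thus
\[
  \E\,3^{-D/2}\le1-\tfrac{3p}4\left(1-3^{-1/2}\right)
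  +\tfrac p4\left(3^{1/2}-1\right)\le1-p/8 .
\]
By Markov's inequality the score is at most zero with probability at most
$e^{-pm/8}\le\delta$. Robustness follows from a union bound over the $2^d$
test points.
\end{proof}

\section{Supplementary material from Section 4}

\subsection{Proof of Lemma~\ref{lem:power}}

\paragraph{A code}
Let $V$ be the number of vectors in $\Ft^t$ of weight at most $t/10$. The
entropy bound gives $V\le2^{0.47t}$. Let $C\subset\Ft^t$ be maximal among
linear codes whose nonzero words all have weight greater than $t/10$. By
maximality every vector is within distance $t/10$ of $C$, so $|C|V\ge2^t$.
Then $|C^\perp|V\le V^2<2^t$. Hence there is an $a\in\Ft^t$ such that every
vector in $a+C^\perp$ has weight greater than $t/10$.

Identify the label $(-1)^c$ with the bit $c$. Let $Z_t$ consist of the
points of $Z^t$ whose vector of labels $c$ lies in $C$, and give such a
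point the label $Y=(-1)^{a\cdot c}$. Likewise, keep the tuples of forms
whose vector of labels $c$ lies in $C$, and label them $(-1)^{a\cdot c}$.

\paragraph{Part (a)}
Let $z\in Z_t$ have label vector $c$. By (G1) we can choose a maximizing
form with label $c_j$ in each block $j$. The resulting tuple has label
$Y(z)$. A tuple with the other label has a label vector
$c'\in C\setminus\{c\}$. This vector differs from $c$ in more than $t/10$
blocks, and the tuple loses at least $g$ in each of them.

\paragraph{Part (b)}
Let $\mathcal P$ be the finite-dimensional space of real polynomials in $J$
variables of degree at most $\deg F$, with the norm $\|\cdot\|$. Rescaling
(G2) shows that every $P\in\mathcal P$ satisfies
\[
  P(0)\le Ke^{-\Lambda}\|P\|+K\max\Big\{0,\ \max_Z(-yP)\Big\}.
\]
The right side is the support function of a sum of two compact convex sets
in the dual space. One is the ball of radius $Ke^{-\Lambda}$. The other is
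$K$ times the convex hull of $0$ and the functionals
$P\mapsto-y(z)P(z)$ for $z\in Z$. By the separation theorem, evaluation at
$0$ lies in this sum. So there is a finitely supported measure $\mu\ge0$ on
$Z$, of mass at most $K$, such that
$|P(0)+\int yP\,d\mu|\le Ke^{-\Lambda}\|P\|$ for all $P\in\mathcal P$.

Add a unit atom at $0$ to $\mu$. Split the result into its parts $\nu_0$
and $\nu_1$ on the points with labels $+1$ and $-1$. Put
$\lambda_0=\nu_0+\nu_1$ and $\lambda_1=\nu_0-\nu_1$. Then
\begin{equation}\label{eq:dual}
  \left|\int P\,d\lambda_e\right|\le(K+1)\exp(-e\Lambda)\,\|P\|
  \qquad(e=0,1).
\end{equation}
This also holds for complex $P$ of the same degree. Indeed, multiply $P$ by
a phase so that the integral is real. Then replace $P$ by the real
polynomial $(P(z)+\overline{P(\bar z)})/2$, which has the same integral and
no larger norm.

Since $\nu_c=(\lambda_0+(-1)^c\lambda_1)/2$, summing characters over $C$
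gives
\[
  \sigma:=\sum_{c\in C}(-1)^{a\cdot c}\bigotimes_{j=1}^t\nu_{c_j}
  =\frac1{|C^\perp|}\sum_{e\in a+C^\perp}\ \bigotimes_{j=1}^t\lambda_{e_j}.
\]
Apply~\eqref{eq:dual} to the right side, one block at a time. Every $e$ in
the sum has weight greater than $t/10$, so
$|\int F\,d\sigma|\le(K+1)^te^{-\Lambda t/10}$.

The definition of $\sigma$ shows that $d\sigma=Y\,d|\sigma|$. The measure
$|\sigma|$ is supported on $Z_t$, has mass at most $(K+1)^t$, and has an
atom of mass at least one at $0$. Separating one unit of mass at $0$ gives
$\int F\,d\sigma\ge F(0)-(K+1)^t\beta$. The two bounds prove (b). \qed

\subsection{Proof of Theorem~\ref{th:general}}

We use the following result.

\begin{theorem}[Forster~\cite{forster02}]\label{th:forster}
Let $X\subset\R^m$ be a finite set with $|X|\ge m$ in which any $m$ vectors
are linearly independent. There is an invertible matrix $A$ such that
\[
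  \frac1{|X|}\sum_{x\in X}\frac{(Ax)(Ax)^\top}{\|Ax\|_2^2}=\frac1mI_m .
\]
\end{theorem}

\paragraph{Step 1: A random instance}
Write the cube as $\{\pm1\}^d$. Let $N=\lfloor d/(2t)\rfloor$, so that
$d/4\le tN\le d/2$. Name $2tN$ of the positions $(j,p,1)$ and $(j,p,2)$,
for $1\le j\le t$ and $1\le p\le N$. All points below equal $+1$ in the
other positions. Draw independent uniform vectors
$\xi_{j,p}\in\{\pm1\}^J$. Given these vectors, all bits below are
independent.

For each tuple of Lemma~\ref{lem:power}, with forms
$\ell_j(z)=(\alpha^j)^\top z+\alpha_0^j$, we put one point $x$ into $S$,
with the label of the tuple. Its bit $(j,p,1)$ has mean
$(\alpha^j)^\top\xi_{j,p}$, and its bit $(j,p,2)$ has mean $\alpha_0^j$.

For $z\in Z_t$ we draw a test point $q$. Its bit $(j,p,1)$, written
$q_{j,p}$, has mean $(z^j)^\top\xi_{j,p}$. All its other bits equal $+1$.
The $\ell_1$ bounds in the definition of a gadget ensure that all these
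means lie in $[-1,1]$. Let $Q$ be the subcube of the $2^{tN}$ possible test
points, and write $\E_z$ for the expectation. When $z=0$, the point $q$ is
uniform on $Q$ and independent of $(\xi,S)$.

We have $\E_z\,x^\top q=N\sum_j\ell_j(z^j)+d-2tN$. So the expected Hamming
distance from $q$ to the point of a tuple with value $v$ is $tN(1-v/2)$. By
Lemma~\ref{lem:power}(a), one point with label $Y(z)$ is closer in
expectation than every point with the other label, by at least
$tNg/20\ge dg/80\ge3\eps d$.

Each distance is a sum of $d$ independent indicators. By Hoeffding's
inequality, all distances are within $\eps d$ of their means except with
probability at most
\[
  \beta_0=2n\,e^{-2\eps^2d}.
\]
In that case $q$ is $\eps$-separated with label $Y(z)$. If the gadget is
flat, the best value is $0$, and~\eqref{eq:radius} holds with
$r=tN+\eps d$. The remaining steps then apply unchanged to schemes for this
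radius.

\paragraph{Step 2: The expected score is a bounded polynomial}
Suppose that $\phi(q)$, for $q\in Q$, and $w=w(S)$ have norm at most one.
Define
\[
  F(z)=\E_0\Big[\langle w,\phi(q)\rangle
  \prod_{j,p}\big(1+q_{j,p}\,(z^j)^\top\xi_{j,p}\big)\Big].
\]
This is a real polynomial. For $z\in Z_t$ the product is the conditional
density of $q$, so $F(z)=\E_z\langle w,\phi(q)\rangle$.

For a set $U$ of pairs $(j,p)$, put
$\chi_U=\prod_{U}(z^j)^\top\xi_{j,p}$ and
$\hat\phi(U)=\E_0[\phi(q)\prod_Uq_{j,p}]$. Expanding the product and using
independence gives
\[
  F(z)=\sum_U\big\langle\E[w\chi_U],\hat\phi(U)\big\rangle .
\]
For complex $z\in\Ball^t$, the random variables $\chi_U$ are pairwise
orthogonal, and $\E|\chi_U|^2=\prod_U\|z^j\|_2^2\le1$. Bessel's inequality
gives $\sum_U\|\E[w\chi_U]\|^2\le1$, and Parseval's identity gives
$\sum_U\|\hat\phi(U)\|^2\le1$. By Cauchy--Schwarz, $|F|\le1$ on $\Ball^t$.
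This bound is preserved when we average over a seed.

\paragraph{Step 3: Normalization}
If $m>|Q|$, then $1/m\le2^{-d/4}\le\beta_0\le B$, and (i) and (ii) hold.
So assume $m\le|Q|$. There are finitely many pairs $(S,q)$, and only the
signs of their scores matter. We may therefore assume that the seed takes
finitely many values.

Fix a seed. Perturb the vectors $\phi(q)$, $q\in Q$, so that they are
distinct and in general position, keeping the sign of every nonzero score.
Replace any zero readout by a nonzero one. With $A$ from
Theorem~\ref{th:forster}, replace $\phi(q)$ by $A\phi(q)$ and $w$ by
$A^{-\top}w$, and scale both to unit length. Correct predictions remain
correct. For every seed and every $S$ we now have
\begin{equation}\label{eq:iso}
  \E_{q\in Q}\,|w^\top\phi(q)|\ \ge\ \E_{q\in Q}\,(w^\top\phi(q))^2=1/m .
\end{equation}

\paragraph{Step 4: Conclusion}
For (i), let $F$ be averaged over the seed, and put $\beta=\delta+\beta_0$.
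For each $z\in Z_t$, the score lies in $[-1,1]$ and has sign $Y(z)$ except
with probability at most $\beta$. Hence $YF\ge-\beta$ on $Z_t$.
By~\eqref{eq:iso} and $Y(0)=+1$, we also have $F(0)\ge1/m-2\beta$. Since
$(K+1)^t\ge2$, Lemma~\ref{lem:power}(b) gives
\[
  1/m\le(K+1)^t\left(e^{-\Lambda t/10}+2\beta\right)=B+2(K+1)^t\delta .
\]

For (ii), after Step 3 set $w=0$ whenever the trained classifier errs on a
point on which it is required to be correct. This event depends only on the
seed and $S$, and has probability at most $1/2$. Now $YF\ge-\beta_0$ on
$Z_t$ and $F(0)\ge1/(2m)-2\beta_0$. The same calculation gives
$1/(2m)\le B$.

For (iii), omit Step 3. We may assume $0<\gamma\le1$. Then $YF\ge-\beta_0$
on $Z_t$ and $F(0)\ge\gamma-2\beta_0$, so $\gamma\le B$. \qed

\subsection{An auxiliary lemma}

We use the notation of Section~\ref{sec:caseI}. The following lemma is a
comparison of Phragm\'en--Lindel\"of type.

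\begin{lemma}\label{lem:slit}
Let $0<H<1/2$ and $G\in\R$. Let $f$ be a polynomial in one variable.
Suppose that $\log|f(u)|\le\psi(|u|)-G$ on the circle $|u|=1/2$ and at all
real $u$ with $H\le|u|\le1/2$. Then, for all complex $u$ with $|u|\le1/2$,
\[
  \log|f(u)|\le\psi(H)+(C_\theta-1)\,\psi\big(|H^2-u^2|^{1/2}\big)-G .
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the open disk of radius $1/2$ without the real points with
$|u|\ge H$. On $\Omega$ the quantity $H^2-u^2$ avoids $(-\infty,0]$. So
\[
  W(u)=\frac{\operatorname{Re}\,(H^2-u^2)^{\theta/2}}{\cos(\pi\theta/2)},
\]
defined with the principal branch, is harmonic on $\Omega$. It extends
continuously to the closed disk, because the limits from the two sides of a
slit agree. The argument of the power is at most $\pi\theta/2$ in absolute
value, so
\[
  |H^2-u^2|^{\theta/2}\le W(u)\le(C_\theta-1)\,|H^2-u^2|^{\theta/2}.
\]
By subadditivity,
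$|u|^\theta\le H^\theta+|H^2-u^2|^{\theta/2}\le H^\theta+W(u)$. Hence the
subharmonic function $\log|f|-\psi(1)W$ is at most $\psi(H)-G$ on the
boundary of $\Omega$. By the maximum principle the same bound holds on the
closed disk. The upper bound on $W$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gadget}}

\paragraph{Size}
There are $J\le T^R$ coordinates and at most $(2J+1)^R\le T^{2R^2}$ forms.
Each form has $\|\alpha\|_1\le1$ and $|\alpha_0|\le\eta$. The support of a
point of $Z$ determines the sets $A_1,\dots,A_\tau$. For each choice of
these sets, legality is a closed condition on $(u_i)$. So $Z$ is a finite
disjoint union of compact sets, with a constant label on each. The empty
history gives $0\in Z$ and $y(0)=+1$.

\paragraph{Property (G1)}
Let $z$ come from a legal history of length $\tau$. Call the coordinates
$(i,A_i)$ with $i\le\tau$ \emph{used}. An index that leaves the live set
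never returns. So if $i<j$ both lie in $I_\tau$, then $i\in A_j$. The used
coordinates with $i\in I_\tau$ therefore form a chain with end time $\tau$.
With the signs of the $u_i$, this chain has $R\,\ell(z)=v_\tau$.

Now take any signed chain. Each unused coordinate contributes $-\eta$ to
$R\,\ell(z)$. Let $i$ be the time of the last used coordinate in the chain,
or $0$ if there is none. By the definition of a chain, the times of all its
used coordinates lie in $I_i$. All terms $|u_j|-\eta$ are positive, so the
used coordinates contribute at most $v_i\le v_\tau$. Thus the maximum of
$R\,\ell(z)$ is $v_\tau$.

If the label of the chain is not $(-1)^\tau$, then its end time is not
$\tau$. So either $i<\tau$, or the chain contains an unused coordinate. In
both cases $R\,\ell(z)\le v_\tau-\eta$.

\paragraph{Property (G2)}
Suppose that $F$ is real, $\|F\|\le e^\Lambda$, $yF\ge-1$ on $Z$, and
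$F(0)>3$. Starting from the empty history, we construct legal histories of
every length. This is a contradiction.

Divide $[2\eta,1)$ into the $k-1$ dyadic classes $[h,2h)$. Let $I=I_\tau$
be the current live set. We append $(A,u)$ according to one of two rules.
\begin{itemize}
\item \emph{Merge.} Suppose that some $b$ indices $j\in I$ have $|u_j|$ in
  a common class $[h,2h)$. Let $A$ be $I$ without these $b$ indices, and
  let $H=2bh$.
\item \emph{Push.} Otherwise, let $A=I$ and $H=2\eta$.
\end{itemize}
In both cases we will choose a real $u$ with $H\le|u|\le1/2$ so as to
maintain the invariant
\begin{equation}\label{eq:inv}
  \log|F(z)|\ \ge\ \log3+\sum_{j\in I}\psi(|u_j|).
\end{equation}
The invariant holds for the empty history. Suppose that it holds for a
legal history of length $\tau$ built by these rules, with point $z$.

\emph{The current point is small.} The function $\psi$ is increasing and
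subadditive, and $\log|F(z)|\le\Lambda=\psi(1/(2k))$. So~\eqref{eq:inv}
gives
\begin{equation}\label{eq:small}
  \sum_{j\in I}|u_j|\le\frac1{2k}.
\end{equation}
Regard the indices removed by a merge as the children of the index that it
creates. This makes $\{1,\dots,\tau\}$ a forest whose set of roots is $I$.
The size $|u_j|$ of a parent is at least the total size of its children,
and it lies in a strictly higher class. So the forest has at most $k$
generations, each of total size at most $1/(2k)$. Hence $\|z\|_1\le1/2$.
Also $\tau\eta\le v_\tau\le1/2$, so $\tau+1\le T$.

\emph{Every real $u$ with $H\le|u|\le1/2$ gives a legal history.} The total
size is at most one, and $|u|\ge2\eta$. In a push, $|A|\le(b-1)k<R$, and
the record rises by $|u|-\eta\ge\eta$. In a merge, $|A|\le R-b$, and the
record rises by at least $(2bh-\eta)-b(2h-\eta)\ge\eta$. We also have
$H<1/2$. This is clear for a push, and for a merge $H\le1/k$
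by~\eqref{eq:small}.

\emph{Some such $u$ preserves the invariant.} Put
\[
  f(u)=\frac{F(z+u\,e_{(\tau+1,A)})}{F(z)},\qquad
  G=\sum_{j\in I\setminus A}\psi(|u_j|).
\]
It suffices to find a real $u$ with $H\le|u|\le1/2$ and
$\log|f(u)|\ge\psi(|u|)-G$. Suppose that there is none. For complex $u$
with $|u|=1/2$, the point $z+u\,e_{(\tau+1,A)}$ lies in $\Ball$.
So~\eqref{eq:inv} gives $\log|f(u)|\le\Lambda-G\le\psi(1/2)-G$ on this
circle. Thus Lemma~\ref{lem:slit} applies to $f$.

In a merge we have $G\ge b\,\psi(h)$. The lemma at $u=0$ gives
\[
  0=\log|f(0)|\le C_\theta\,\psi(2bh)-b\,\psi(h)
  =\big(C_\theta(2b)^\theta-b\big)\psi(h)<0,
\]
which is impossible.

In a push we have $G=0$. For complex $|u|\le8\eta\le1/2$ we have
$|H^2-u^2|^{1/2}\le9\eta$. So the lemma gives
$\log|f(u)|\le C_\theta\,\psi(9\eta)\le9/20$, and $|f|\le1.6$ on this disk.
Cauchy's estimates for the Taylor coefficients give
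\[
  |f(2\eta)-1|\le1.6\sum_{i\ge1}4^{-i}=\frac{1.6}3,
  \qquad\text{so}\qquad f(2\eta)>\frac13 .
\]
On the other hand, $|F(z)|\ge3$ and $y(z)F(z)\ge-1$ force $y(z)F(z)\ge3$.
The point $z'=z+2\eta\,e_{(\tau+1,A)}$ lies in $Z$ and has the opposite
label, so $y(z)F(z')\le1$. Hence $f(2\eta)\le1/3$, which is again a
contradiction.

So the history can always be extended while preserving~\eqref{eq:inv}.
Legal histories have length at most $T$, and therefore $F(0)\le3$. \qed

\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:euclid}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\theta=1-\kappa/2$. Constants in this proof depend only on $\kappa$.
Write $l=\log(1/\eps)$, and let $k$ be the largest integer with
$240\,bk2^k\le1/\eps$. For small $\eps$ we have $k\ge4$, $k=\Theta(l)$ and
$2^k=\Theta(1/(\eps l))$. The gadget of Lemma~\ref{lem:gadget} then
satisfies
\[
  g\ge240\,\eps,\qquad\log n_0=\Theta(l^3),\qquad
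  \Lambda=\Omega\big(\eps^{-\theta}l^{-2}\big).
\]
Since $\log n\ge l^4$, we have $n\ge n_0$ for small $\eps$. Let
$t=\lfloor\log n/\log n_0\rfloor$, so that $t\ge\log n/(2\log n_0)$ and
$d\ge4t$. For small $\eps$ we also have $4^{t+1}\le16^t\le n^\kappa$.
Moreover,
\[
  \Lambda t/10=\Omega\big(\eps^{-\theta}l^{-5}\big)\log n,\qquad
  4n\,e^{-2\eps^2d}\le4n^{1-2/\eps}.
\]
As $\theta>1-\kappa$, it follows that $B\le n^{-E}/2$ for small $\eps$.
Parts (ii) and (iii) now follow from Theorem~\ref{th:general}. For (i),
that theorem gives
$1/m\le(n^{-E}+n^\kappa\delta)/2\le\max\{n^{-E},n^\kappa\delta\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:euclid}]
The map $x\mapsto x/\sqrt d$ sends $\HC^d$ into the unit ball. It turns
Hamming distance $\Delta$ into squared distance $\Delta/d$. This gives the
lower bounds.

For the upper bound we use random Fourier features~\cite{rr07}. Let
$s=\log(2n)/\eps$, and draw $\omega_1,\dots,\omega_{m'}$ independently from
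$N(0,2sI)$. Put $\phi(x)=(\cos\omega_j^\top x,\sin\omega_j^\top x)_j$ and
$w=\sum_{(x,y')\in S}y'\phi(x)$. Let $q$ be separated with label $y$. Then
$y\,w^\top\phi(q)$ is a sum of $m'$ independent terms in $[-n,n]$, each
with mean
\[
  y\sum_{(x,y')\in S}y'e^{-s\|x-q\|_2^2}
  \ \ge\ e^{-4s}\big(1-ne^{-s\eps}\big)=e^{-4s}/2 .
\]
By Hoeffding's inequality, $m'\ge8n^2e^{8s}\log(1/\delta)$ suffices.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:radius} and Corollary~\ref{cor:layer}}

\begin{proof}[Proof of Theorem~\ref{th:radius}(i)]
For a class $y$ and a radius $r\ge0$ with $a_0:=r/d+\eps\le2$, we build a
\emph{detector}. This is a linear threshold unit that should fire if
$\Delta_y(q)\le r$ and stay silent if $\Delta_y(q)\ge r+\eps d$. The
detector for class $+1$ is then a scheme for radius $r$.

Let $\mathsf T_k$ be the Chebyshev polynomial of least degree with
$\mathsf T_k(1+\eps)\ge4n$. Since
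$\mathsf T_k(1+\eps)\ge\frac12(1+\sqrt{2\eps})^k$, we have
$k=O(\log n/\sqrt\eps)$. Put
\[
  P(p)=\mathsf T_k(a_0+2p)=\sum_{s=0}^kP_s\,p^s .
\]
The absolute values of the coefficients of $\mathsf T_k$ sum to at most
$(1+\sqrt2)^k$. Hence $|P_s|\le(1+\sqrt2)^k4^k\le10^k$.

For $x$ at distance $\Delta$ from $q$, put $p_x=(1-\Delta/d)/2$. Then
$a_0+2p_x=1+\eps+(r-\Delta)/d\ge0$. So $P(p_x)\ge-1$ always,
$P(p_x)\ge4n$ if $\Delta\le r$, and $P(p_x)\le1$ if $\Delta\ge r+\eps d$.
Let $\Gamma$ be the sum of $P(p_x)$ over class $y$. Then $\Gamma\ge3n$ when
the detector should fire, and $\Gamma\le n$ when it should be silent.

Independently for each unit $j$, draw a fan-in $s_j$ uniformly from
$\{0,\dots,k\}$. Then draw $s_j$ entries of $(x,\mathbf 1-x)$ uniformly
with replacement, and let $\phi_j(x)$ be their product. Given $s_j$, the
unit fires on both $x$ and $q$ with probability $p_x^{s_j}$. In one pass,
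count the number $N_j$ of examples of class $y$ that fire unit $j$. The
variables $(k+1)P_{s_j}N_j\phi_j(q)$ are independent, have mean $\Gamma$,
and are at most $(k+1)10^kn$ in absolute value. The detector fires if their
average exceeds $2n$. By Hoeffding's inequality, the average is at distance
less than $n$ from $\Gamma$ with probability at least $1-\delta$ once
$m\ge2(k+1)^2100^k\log(2/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:radius}(ii)]
For an integer $L\ge1$, put $h=1/(16L)$ and $u_i=ih$ for $|i|\le L$. Let
$Z$ consist of the points $(u_i,u_i^2)\in\R^2$, and take the forms
$\ell_i(z)=u_iz_1-z_2/2-u_i^2/2$. Both the $i$-th point and the $i$-th form
have label $(-1)^i$. Since $\ell_i(u,u^2)=-(u-u_i)^2/2$, property (G1)
holds with $g=h^2/2$, and the maximum is always zero.

For (G2), let $f(u)=F(u,u^2)$, so that $|f|\le\|F\|$ for $|u|\le1/2$. The
contour formula for divided differences gives
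\[
  \Big|\sum_{i=-L}^L(-1)^i\binom{2L}{L+i}f(u_i)\Big|
  =\frac{(2L)!\,h^{2L}}{2\pi}
   \left|\oint_{|u|=1/2}\frac{f(u)\,du}{\prod_i(u-u_i)}\right|
  \le\frac87\Big(\frac27\Big)^{2L}\|F\|\le e^{-2L}\|F\| .
\]
Here we used $|u-u_i|\ge7/16$ and $(2L)!\le(2L)^{2L}$. Suppose that
$\|F\|\le e^{2L}$ and $yF\ge-1$ on $Z$. Then
$\binom{2L}LF(0)\le1+\sum_{i\ne0}\binom{2L}{L+i}\le2L\binom{2L}L$, because
each of the $2L$ noncentral coefficients is at most $\binom{2L}L-1$. We
thus have a flat gadget with $n_0=2L+1$, $g=1/(512L^2)$ and
$K=\Lambda=2L$.

Take $L=\lfloor(240\cdot512\,\eps)^{-1/2}\rfloor$ and
$t=\lfloor\log n/\log n_0\rfloor$. For small $\eps$ we have $L\ge1$,
$t\ge1$ and $d\ge4t$. Also $(K+1)^t\le n$. Hence
\[
  B\le n\left(n^{-L/(10\log n_0)}+4n^{1-2/\eps}\right)\le n^{-E'}/2
\]
if $c$ is small enough. Theorem~\ref{th:general} gives
$1/m\le(n^{-E'}+4n\delta)/2$ for $\delta$-accurate schemes, and
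$1/m\le n^{-E'}$ for robust schemes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:layer}]
On one shared encoding, build detectors with gap parameter $\eps/2$ for
both classes and for the radii $r_i=i\eps d/2$, where
$0\le i\le\lceil2/\eps\rceil$. List them by increasing radius. By a union
bound, width $n^{O(1/\sqrt\eps)}\log(1/\delta)$ makes all of them behave
as specified on $q$ with probability at least $1-\delta$.

Let $q$ be $\eps$-separated with label $y$, and let $i$ be least with
$r_i\ge\Delta_y(q)$. The detector for class $y$ and radius $r_i$ fires.
Since $r_i+\eps d/2\le\Delta_y(q)+\eps d\le\Delta_{-y}(q)$, all detectors
for class $-y$ with radius at most $r_i$ are silent. So the first detector
that fires belongs to class $y$.
\end{proof}

\end{document}
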